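# A SHORT ANALYSIS OF THE TENSOR DANTZIG SELECTOR BY EXCHANGING ONE SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Song, Wu, Lai and Jin stated error bounds for a Dantzig selector that recovers a low-tubal-rank tensor from noisy entries or from noisy Gaussian measurements. We give short and complete proofs of both bounds. For tensor completion, exchanging one sample at a time compares the sampling error directly with the noise tensor, and Markov's inequality then gives the theorem. The argument needs no peeling, covering or concentration inequality for empirical processes. Beyond basic linear algebra and probability, it quotes only the Golden–Thompson inequality. It also removes one of the two terms in the original bound. The same exchange lemma, with classical Gaussian estimates, gives the compressive sensing bound for tensors of every shape.

**Index Terms**— Dantzig selector, tensor completion, compressive sensing, tubal nuclear norm, restricted strong convexity

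## 1. INTRODUCTION

A $d_1\times d_2\times d_3$ tensor of tubal rank $r$ depends on about $r(d_1+d_2)d_3$ parameters. One hopes to estimate it from a comparable number of noisy measurements, and the tubal nuclear norm (TNN) is the usual convex tool for doing so. In [1], Wang et al. minimize TNN under a Dantzig-type constraint. They state a near-optimal bound for tensor completion (their Theorem 1) and a companion bound for compressive sensing (their Theorem 2). They list five supporting lemmas but print no proofs. Related guarantees for constrained and penalized TNN estimators appear in [2, 3].

The difficult step in completion is restricted strong convexity: the sampled entries must capture a fair share of the energy of every possible error. The lemmas of [1] follow Klopp's treatment of matrices [4], which simplified that of Negahban and Wainwright [5]. There the possible errors are divided into shells ("peeling"). An empirical process is concentrated and then bounded in mean on each shell, and the failure probabilities are summed. The later proofs in [6, Ch. 10] and [7] use different shells. The analysis of the matrix Dantzig selector for general norms in [8] uses generic chaining.

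In this paper, we replace the shells by one nonnegative random variable. It is a penalized maximum whose expectation is already polynomially small, so it does not have to be concentrated. We first prove an exchange lemma that bounds such expectations in terms of the noise tensor. We then derive the completion bound, which is our main concern, and the sensing bound. No lemma of [1] is assumed. Section 4 compares the argument with earlier ones and credits its ingredients.

## 2. NOTATIONS AND PRELIMINARIES

All tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$, with $d_1\ge d_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. Table 1 collects the other symbols.

**Table 1**: Symbols

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | $d_1d_2d_3$ | $\tilde d$ | $(d_1+d_2)d_3$ |
| $\mathcal L^*$ | unknown nonzero tensor | $r$ | tubal rank of $\mathcal L^*$ |
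| $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert_F$ | entrywise inner product and its norm | $\Vert\cdot\Vert_\infty$ | largest absolute entry |
| $x\vee y$ | $\max\{x,y\}$ | $x_+$ | $x\vee0$ |

**Definition 1 (tubal rank and norms [1, 2]).** *Let $\widetilde T_1,\dots,\widetilde T_{d_3}$ be the frontal slices of the unnormalized discrete Fourier transform of $\mathcal T$ along its third mode. The tubal rank of $\mathcal T$ is $\max_k\operatorname{rank}\widetilde T_k$, and*
$$\|\mathcal T\|_\star=\frac1{d_3}\sum_k\|\widetilde T_k\|_*,\qquad \|\mathcal T\|_{\rm sp}=\max_k\|\widetilde T_k\|.$$

These two norms are dual [2].

**Definition 2 (block circulant matrix [2]).** *Let $\Pi$ be the $d_3\times d_3$ cyclic shift matrix. Set $\overline{\mathcal T}=\sum_k\Pi^{k-1}\otimes\mathcal T(:,:,k)$.*

Diagonalizing $\Pi$ shows that $\overline{\mathcal T}$ is unitarily equivalent to the block diagonal matrix with blocks $\widetilde T_k$. Hence
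$$\|\overline{\mathcal T}\|=\|\mathcal T\|_{\rm sp},\quad \|\overline{\mathcal T}\|_*=d_3\|\mathcal T\|_\star,\quad \|\overline{\mathcal T}\|_F=\sqrt{d_3}\,\|\mathcal T\|_F,\quad \operatorname{rank}\overline{\mathcal L^*}\le rd_3. \tag{1}$$

The *Golden–Thompson inequality* [9, Sec. IX.3] states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A,B$.

## 3. GENERALIZED TENSOR DANTZIG SELECTOR

The data are
$$y_i=\langle\mathcal X_i,\mathcal L^*\rangle+\sigma g_i,\qquad i=1,\dots,N.$$
The design tensors $\mathcal X_i$ are i.i.d., and the $g_i$ are i.i.d. standard Gaussians independent of the design. Write $\mathfrak X(\mathcal T)=(\langle\mathcal X_i,\mathcal T\rangle)_{i\le N}$, with adjoint $\mathfrak X^*(\boldsymbol z)=\sum_iz_i\mathcal X_i$. Two designs are treated in [1].

**Eg.1** *Tensor completion.* Each $\mathcal X_i$ is uniform on the $D$ standard basis tensors.

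**Eg.2** *Tensor compressive sensing.* Each $\mathcal X_i$ has independent standard Gaussian entries.

The estimator of [1] is
$$\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L}\|\mathcal L\|_\star\quad\text{s.t.}\quad\|\mathfrak X^*(\boldsymbol y-\mathfrak X(\mathcal L))\|_{\rm sp}\le\lambda. \tag{2}$$

Our analysis reduces both the noise and the sampling error to the *noise tensor*
$$\mathcal W=\sum_{i=1}^Ng_i\mathcal X_i .$$

### 3.1. An Exchange Lemma

The first lemma holds for both designs. Its usefulness comes from the freedom to choose the offset $a$.

**Lemma 1.** *Let $K$ be a nonempty compact set of tensors, and let $a:K\to\mathbb R$ be continuous. Let $\varphi$ be $\ell$-Lipschitz on an interval containing all possible values of $\langle\mathcal X_1,\Delta\rangle$ with $\Delta\in K$. Put $f_\Delta(\mathcal X)=\varphi(\langle\mathcal X,\Delta\rangle)$. Then*
$$\mathbb E\max_{\Delta\in K}\Big\{a(\Delta)+\sum_{i=1}^N\big(\mathbb Ef_\Delta(\mathcal X_i)-f_\Delta(\mathcal X_i)\big)\Big\}\le\mathbb E\max_{\Delta\in K}\big\{a(\Delta)+3\ell\langle\mathcal W,\Delta\rangle\big\}.$$

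*Proof.* We may take $K$ finite, by monotone convergence along finite sets increasing to a dense subset. Fix a rule for breaking ties.

First let $N=1$. Write $\mathcal X=\mathcal X_1$ and draw an independent copy $\mathcal X'$. Let $U$ and $V$ be the maximizers on the left for the samples $\mathcal X$ and $\mathcal X'$, respectively. Since $\mathcal X'$ is independent of $U$, the left side equals
$$\mathbb E\big[a(U)+f_U(\mathcal X')-f_U(\mathcal X)\big].$$
Exchanging $\mathcal X$ with $\mathcal X'$ exchanges $U$ with $V$. Thus $\mathbb Ea(U)=\mathbb Ea(V)$ and $\mathbb Ef_U(\mathcal X')=\mathbb Ef_V(\mathcal X)$, so the left side is at most
$$\mathbb E\Big[\frac{a(U)+a(V)}2+\ell\,|\langle\mathcal X,U-V\rangle|\Big]. \tag{3}$$

On the right, choose $\Delta=U$ if $g_1$ has the sign of $\langle\mathcal X,U-V\rangle$, counting zero as positive, and choose $\Delta=V$ otherwise. Averaging over $g_1$ gives (3) with $\ell$ replaced by $3\ell\,\mathbb E(g_1)_+=3\ell/\sqrt{2\pi}\ge\ell$. This proves the case $N=1$.

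For general $N$, replace the summands by $3\ell g_i\langle\mathcal X_i,\Delta\rangle$ one at a time. At step $i$, condition on all $(\mathcal X_j,g_j)$ with $j\ne i$, absorb the other summands into $a$, and apply the case $N=1$. ∎

### 3.2. Statistical Performance

Both bounds use a standard consequence of low rank [10]. Put
$$h(\Delta)=\|\mathcal L^*+\Delta\|_\star-\|\mathcal L^*\|_\star .$$

**Lemma 2.** *Every tensor $\Delta$ satisfies $\|\Delta\|_\star\le h(\Delta)+\sqrt{8r}\,\|\Delta\|_F$.*

*Proof.* Let $A=\overline{\mathcal L^*}$ and $B=\overline\Delta$. Let $P$ and $Q$ project orthogonally onto the complements of the column and row spaces of $A$, so that $\|A+PBQ\|_*=\|A\|_*+\|PBQ\|_*$. With $R=B-PBQ$, two triangle inequalities give
$$\|A+B\|_*\ge\|A\|_*+\|B\|_*-2\|R\|_* .$$
The matrix $R=(I-P)B+PB(I-Q)$ has rank at most $2rd_3$, and $\|R\|_F\le\|B\|_F$. Hence $\|R\|_*\le\sqrt{2rd_3}\,\|B\|_F$. Divide by $d_3$ and use (1). ∎

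#### 3.2.1. Tensor Completion

As in [1], assume $\|\mathcal L^*\|_\infty\le\alpha$ and add the constraint $\|\mathcal L\|_\infty\le\alpha$ to (2). Throughout this subsection, assume $N\ge d_2\log\tilde d$, fix any $\beta>0$, and set
$$p=\frac ND,\qquad \tau=(\beta+2)\sqrt{\frac{N\log\tilde d}{d_2}} .$$

We need one estimate for the noise tensor. It is obtained by the trace method of Ahlswede and Winter [11].

**Lemma 3.** *We have $\mathbb P(\|\mathcal W\|_{\rm sp}>\tau)\le\tilde d^{-\beta}$ and $\mathbb E(\|\mathcal W\|_{\rm sp}-\tau)_+^2\le\tau^2\tilde d^{-\beta}$.*

*Proof.* Let $\theta=\sqrt{d_2\log\tilde d/N}\le1$, and consider the symmetric $\tilde d\times\tilde d$ matrices
$$H_i=\begin{pmatrix}0&\overline{\mathcal X_i}\\ \overline{\mathcal X_i}^{\top}&0\end{pmatrix}.$$
If $\mathcal X_i$ selects the entry $(u,v,k)$, then $\overline{\mathcal X_i}=\Pi^{k-1}\otimes e_ue_v^\top$. So $H_i^2=\operatorname{diag}(I\otimes e_ue_u^\top,\ I\otimes e_ve_v^\top)$ is a projection, and $\mathbb EH_i^2\preceq I/d_2$. The odd moments of $g_i$ vanish, and therefore
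$$\mathbb Ee^{\theta g_iH_i}=I+(e^{\theta^2/2}-1)\,\mathbb EH_i^2\preceq(1+\theta^2/d_2)\,I .$$
The largest eigenvalue of $\sum_ig_iH_i$ is $\|\mathcal W\|_{\rm sp}$. Removing one summand at a time, by Golden–Thompson and independence, gives
$$\mathbb Ee^{\theta\|\mathcal W\|_{\rm sp}}\le\mathbb E\operatorname{tr}e^{\theta\sum_ig_iH_i}\le\tilde d\,(1+\theta^2/d_2)^N\le\tilde d^{\,2}.$$
Since $\theta\tau=(\beta+2)\log\tilde d\ge1$, we get $\mathbb Ee^{\theta(\|\mathcal W\|_{\rm sp}-\tau)}\le\tilde d^{-\beta}$. The two claims follow from $\mathbf 1_{\{x>0\}}\le e^{\theta x}$ and $x_+^2\le\theta^{-2}e^{\theta x}\le\tau^2e^{\theta x}$. ∎

Restricted strong convexity now follows from Markov's inequality. Let
$$K=\big\{\Delta:\ \|\Delta\|_\infty\le2\alpha,\ \ \|\Delta\|_\star\le\sqrt{8r}\,\|\Delta\|_F\big\},\qquad b=12\alpha\tau\sqrt{8r}.$$

**Lemma 4.** *With probability at least $1-\tilde d^{-\beta}$,*
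$$Z:=\max_{\Delta\in K}\Big\{\frac p2\|\Delta\|_F^2-b\|\Delta\|_F-\|\mathfrak X(\Delta)\|_2^2\Big\}\le\frac{b^2}{2p}.$$

*Proof.* Note that $\mathbb E\|\mathfrak X(\Delta)\|_2^2=p\|\Delta\|_F^2$. Apply Lemma 1 with $\varphi(t)=t^2$, $\ell=4\alpha$ and $a(\Delta)=-\frac p2\|\Delta\|_F^2-b\|\Delta\|_F$. Its left side is $\mathbb EZ$. On $K$, duality gives $12\alpha\langle\mathcal W,\Delta\rangle\le(b/\tau)\|\mathcal W\|_{\rm sp}\|\Delta\|_F$. Hence, by Lemma 3,
$$\mathbb EZ\le\mathbb E\max_{x\ge0}\Big\{\frac b\tau\big(\|\mathcal W\|_{\rm sp}-\tau\big)x-\frac p2x^2\Big\}=\frac{b^2}{2p}\cdot\frac{\mathbb E(\|\mathcal W\|_{\rm sp}-\tau)_+^2}{\tau^2}\le\frac{b^2}{2p}\,\tilde d^{-\beta}.$$
Since $0\in K$, we have $Z\ge0$, and Markov's inequality applies. ∎

**Theorem 1.** *In tensor completion, let $N\ge d_2\log\tilde d$ and $\lambda\ge\sigma\tau$. With probability at least $1-2\tilde d^{-\beta}$, Problem (2) with the constraint $\|\mathcal L\|_\infty\le\alpha$ is feasible, and every solution satisfies*
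$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le128(\beta+2)^2\Big(\frac\lambda\tau+9\alpha\Big)^2\,\frac{rd_1d_3\log\tilde d}{N}.$$

*Proof.* By Lemmas 3 and 4, we may assume $\|\mathcal W\|_{\rm sp}\le\tau$ and $Z\le b^2/(2p)$. Then $\mathcal L^*$ is feasible, because $\mathfrak X^*(\boldsymbol y-\mathfrak X(\mathcal L^*))=\sigma\mathcal W$.

Put $\Delta=\hat{\mathcal L}-\mathcal L^*$. Optimality gives $h(\Delta)\le0$, so $\Delta\in K$ by Lemma 2. Feasibility of both tensors gives $\|\mathfrak X^*\mathfrak X(\Delta)\|_{\rm sp}\le2\lambda$, so
$$\|\mathfrak X(\Delta)\|_2^2=\langle\mathfrak X^*\mathfrak X(\Delta),\Delta\rangle\le2\lambda\sqrt{8r}\,\|\Delta\|_F .$$
Insert this into $Z\le b^2/(2p)$ and write $t=p\|\Delta\|_F$. The result is $t^2\le(2b+4\lambda\sqrt{8r})\,t+b^2$, and so
$$t\le3b+4\lambda\sqrt{8r}=4\sqrt{8r}\,(\lambda+9\alpha\tau).$$
Square, divide by $p^2D$, and use $\tau^2/(p^2D)=(\beta+2)^2d_1d_3\log\tilde d/N$. ∎

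To recover Theorem 1 of [1], take $\beta=1$ and any $\lambda$ with
$$3\sigma\sqrt{N\log\tilde d/d_2}\ \le\ \lambda\ \le\ c\,(\sigma\vee\alpha)\sqrt{N\log\tilde d/d_2}.$$
With probability at least $1-2/\tilde d$,
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_F^2}{D}\le128(c+27)^2\,(\sigma^2\vee\alpha^2)\,\frac{rd_1d_3\log\tilde d}{N}.$$
This is the first term of the maximum in [1]. The second term, $\alpha^2\sqrt{\log\tilde d/N}$, is not needed. The hypothesis $N\ge c_2rd_1d_3\log\tilde d$ is also weakened to $N\ge d_2\log\tilde d$.

Two conventions implicit in [1] are explicit here. The constant in its lower bound on $\lambda$ absorbs $\sigma$, as does the constant in its noise lemma. Also, both of its theorems must be read with $\lambda$ of the displayed order, since a sufficiently large $\lambda$ forces $\hat{\mathcal L}=0$. Our statements cover every $\lambda$ above the threshold and show the dependence on it.

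#### 3.2.2. Tensor Compressive Sensing

For the Gaussian design we quote two classical facts.

- **(G1)** A $d_1\times d_2$ standard Gaussian matrix has expected spectral norm at most $\sqrt{d_1}+\sqrt{d_2}$ [12, Thm. 5.32].
- **(G2)** An $\ell$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F>\mathbb EF+\ell\sqrt{2t})\le e^{-t}$ for $t>0$ [13, Thms. 3.20 and 5.6].

The sensing bound of [1] contains no logarithm, and this requires care. The norm $\|\mathcal W\|_{\rm sp}$ is a maximum over $d_3$ slices. When $\log d_3\gg d_1$, it exceeds the order $\sqrt{N\tilde d}$, and $\mathcal L^*$ need not be feasible. To include this case, we work with the norm
$$\nu(\Delta)=\|\Delta\|_\star+\sqrt r\,\|\Delta\|_F$$
and its dual $\nu^*$. Put $\kappa=11\sqrt{N\tilde d}$.

**Lemma 5.** *Let $N\ge2\tilde d$. With probability at least $1-3e^{-\tilde d}$, every tensor $\Delta$ satisfies*
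$$\langle\mathcal W,\Delta\rangle\le\kappa\,\nu(\Delta)\qquad\text{and}\qquad\tfrac34N\|\Delta\|_F\le\sqrt N\,\|\mathfrak X(\Delta)\|_2+\kappa\,\nu(\Delta).$$

*Proof.* Let $\mathcal G$ be a standard Gaussian tensor independent of $\boldsymbol g=(g_i)$, and put $m_k=\|\widetilde G_k\|$. The real and imaginary parts of $\widetilde G_k$ each have i.i.d. centered Gaussian entries, and the two variances sum to $d_3$. So (G1) gives $\mathbb Em_k\le2\sqrt{\tilde d}$. Since $m_k$ is $\sqrt{d_3}$-Lipschitz in $\mathcal G$, (G2) gives $\operatorname{Var}m_k\le d_3$.

By Parseval's identity, $\|\widetilde\Delta_k\|_*\le\sqrt{d_2}\|\widetilde\Delta_k\|_F$ and Cauchy–Schwarz,
$$\langle\mathcal G,\Delta\rangle\le\frac1{d_3}\sum_km_k\|\widetilde\Delta_k\|_*\le2\sqrt{\tilde d}\,\|\Delta\|_\star+\Big(\frac{d_2}{d_3}\sum_k(m_k-\mathbb Em_k)^2\Big)^{1/2}\|\Delta\|_F .$$
Hence $\mathbb E\nu^*(\mathcal G)\le2\sqrt{\tilde d}+\sqrt{d_2d_3}\le3\sqrt{\tilde d}$.

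The tensor $\mathcal W$ has the law of $\|\boldsymbol g\|_2\,\mathcal G$, and $\nu^*$ is 1-Lipschitz. By (G2), the bounds $\|\boldsymbol g\|_2\le2\sqrt N$ and $\nu^*(\mathcal G)\le(3+\sqrt2)\sqrt{\tilde d}$ each fail with probability at most $e^{-\tilde d}$. This gives the first inequality.

For the second, apply Lemma 1 on the unit ball of $\nu$, with $\varphi(t)=|t|$ and $a=0$. It shows that
$$F=\max_{\nu(\Delta)\le1}\Big\{\sqrt{2/\pi}\,N\|\Delta\|_F-\|\mathfrak X(\Delta)\|_1\Big\}$$
has mean at most $3\,\mathbb E\nu^*(\mathcal W)\le9\sqrt{N\tilde d}$. As a function of the design, $F$ is $\sqrt N$-Lipschitz, so $F\le\kappa$ except with probability $e^{-\tilde d}$. Conclude by homogeneity, using $\sqrt{2/\pi}>3/4$ and $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$. ∎

**Theorem 2.** *For the Gaussian design, let $N\ge176^2\,r\tilde d$ and $\lambda\ge33\sigma\sqrt{N\tilde d}$. With probability at least $1-3e^{-\tilde d}$, every solution of (2) satisfies*
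$$\|\hat{\mathcal L}-\mathcal L^*\|_F\le110\,\frac{\sqrt r\,\lambda}{N}.$$

*Proof.* Work on the event of Lemma 5. The hypotheses say that $\kappa\le N/(16\sqrt r)$ and $\sigma\kappa\le\lambda/3$. For every $\Delta$, Lemmas 2 and 5 give
$$\nu(\Delta)\le h(\Delta)+4\sqrt r\,\|\Delta\|_F\le h(\Delta)+\tfrac{16}3\sqrt{r/N}\,\|\mathfrak X(\Delta)\|_2+\tfrac13\nu(\Delta),$$
and so
$$\nu(\Delta)\le\tfrac32h(\Delta)+8\sqrt{r/N}\,\|\mathfrak X(\Delta)\|_2 . \tag{4}$$

Put $u=r\lambda/N$. We first find a feasible point $\mathcal L^*+\Delta_0$ with $h(\Delta_0)\le8u$. If $\lambda=0$, then $\sigma=0$ and $\Delta_0=0$ works. Otherwise, let $\mathcal L^*+\Delta_0$ minimize the Lasso objective $\frac12\|\boldsymbol y-\mathfrak X(\mathcal L)\|_2^2+\lambda\|\mathcal L\|_\star$. It is feasible by its optimality condition, since subgradients of TNN have spectral norm at most 1. Comparing its objective value with that of $\mathcal L^*$ and using (4),
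$$\tfrac12\|\mathfrak X(\Delta_0)\|_2^2+\lambda h(\Delta_0)\le\sigma\langle\mathcal W,\Delta_0\rangle\le\tfrac\lambda3\nu(\Delta_0)\le\tfrac\lambda2h(\Delta_0)+\tfrac83\lambda\sqrt{r/N}\,\|\mathfrak X(\Delta_0)\|_2 .$$
Completing the square gives $h(\Delta_0)\le\frac{64}9u\le8u$.

Now let $\Delta=\hat{\mathcal L}-\mathcal L^*$. Optimality gives $h(\Delta)\le8u$, and feasibility gives
$$\|\mathfrak X(\Delta)\|_2^2\le\lambda\|\Delta\|_\star+\sigma\langle\mathcal W,\Delta\rangle\le\tfrac43\lambda\,\nu(\Delta).$$
Substituting both into (4),
$$\nu(\Delta)\le12u+8\sqrt{\tfrac43u\,\nu(\Delta)}\le12u+\tfrac{128}3u+\tfrac12\nu(\Delta).$$
Thus $\sqrt r\,\|\Delta\|_F\le\nu(\Delta)\le110u$. ∎

Taking $\lambda=c\,\sigma\sqrt{d_3N}(\sqrt{d_1}+\sqrt{d_2})$ with $c\ge33$ gives
$$\|\hat{\mathcal L}-\mathcal L^*\|_F^2\le2(110c)^2\,\sigma^2\,\frac{r(d_1+d_2)d_3}{N}.$$
Since $\tilde d\le2(d_1+d_2-r)d_3$, a constant multiple of $r(d_1+d_2-r)d_3$ samples suffices. This is Theorem 2 of [1], including exact recovery when $\sigma=0$.

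The factor $d_3$ in the sample size is missing from the statement printed in [1], although it appears in the sentence that follows. It is necessary. Take $d_1=d_2=1$, $\sigma=\lambda=0$ and $\mathcal L^*=(1,0,\dots,0)$. Then TNN is differentiable at $\mathcal L^*$ with gradient $\mathcal L^*$. So $\mathcal L^*$ solves (2) only if it lies in the span of the $\mathcal X_i$, which has probability zero when $N<d_3$.

## 4. COMPARISON WITH EARLIER PROOFS

**Steps removed.** The closest complete arguments for Theorem 1 are the matrix proofs in [4] and [6, Ch. 10]. Table 2 compares their steps with ours. Those works treat more general models, but their proofs use the listed steps even for uniform sampling and Gaussian noise.

**Table 2**: Steps in proofs of the completion bound

| Step | Klopp [4] | Wainwright [6] | This paper |
|---|---|---|---|
| Uniformity over error sizes | Frobenius shells and a separate case for small errors | shells in two norms | one offset |
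| High-probability bound on the process | Massart's inequality | Talagrand's inequality | Markov's inequality |
| Reduction to a linear process | symmetrization and contraction, quoted | the same | Lemma 1, proved |
| Random matrices | noise sum and Rademacher sum, by matrix Bernstein | the same | noise sum only, by Golden–Thompson |

For matrices, the term $\sqrt{\log\tilde d/N}$ was already removed by the finer peeling of [6, 7]. Under stronger sample-size conditions, [7] also removes the logarithm from the rate. That improvement is not part of [1] and is not claimed here.

**Sources of the ideas.** The inequality in Lemma 1 is of a known type. It combines symmetrization with the contraction principle [14], in the form with an additive offset given by Meir and Zhang [15]; Maurer [16] allows Gaussian multipliers. Our proof performs both steps at once, using the replace-one identity from stability theory [17].

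Using a negative quadratic term in place of localization is the idea of offset Rademacher complexity [18]. Obtaining a tail bound from a comparison of expected positive parts is close to Panchenko's lemma [19]. In the sensing proof, the $\ell_1$ process is the one used by Plan and Vershynin [20], and the feasibility of the Lasso for the Dantzig constraint is used as in [21].

The contribution here is their combination in Lemma 4. The linear part of the offset makes the comparison maximum vanish unless $\|\mathcal W\|_{\rm sp}>\tau$. This is the same rare event that must already be excluded to make $\mathcal L^*$ feasible.

## 5. CONCLUSION

Both error bounds of [1] have been proved with explicit constants and failure probabilities. For tensor completion, one exponential moment of the noise tensor gives the choice of $\lambda$ and, through the exchange lemma, restricted strong convexity. For compressive sensing, the same lemma gives the logarithm-free bound with no restriction on $d_3$.

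## References

[1] A. Wang, X. Song, X. Wu, Z. Lai, and Z. Jin, "Generalized Dantzig selector for low-tubal-rank tensor recovery," in *ICASSP*, 2019.

[2] C. Lu, J. Feng, Z. Lin, and S. Yan, "Exact low tubal rank tensor recovery from Gaussian measurements," in *IJCAI*, 2018.

[3] A. Wang, Z. Lai, and Z. Jin, "Noisy low-tubal-rank tensor completion," *Neurocomputing*, vol. 330, pp. 267–279, 2019.

[4] O. Klopp, "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, vol. 20, no. 1, pp. 282–303, 2014.

[5] S. Negahban and M. J. Wainwright, "Restricted strong convexity and weighted matrix completion: Optimal bounds with noise," *JMLR*, vol. 13, pp. 1665–1697, 2012.

[6] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[7] D. Liu and H. Weng, "Sharp bounds for multiple models in matrix completion," arXiv:2411.13199.

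[8] S. Gunasekar, A. Banerjee, and J. Ghosh, "Unified view of matrix completion under general structural constraints," in *NIPS*, 2015.

[9] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[10] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, no. 3, pp. 471–501, 2010.

[11] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[12] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *JMLR*, vol. 4, pp. 839–860, 2003.

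[16] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *ALT*, 2016.

[17] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, vol. 2, pp. 499–526, 2002.

[18] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *COLT*, 2015.

[19] D. Panchenko, "Symmetrization approach to concentration inequalities for empirical processes," *Ann. Probab.*, vol. 31, no. 4, pp. 2068–2081, 2003.

[20] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, pp. 438–461, 2014.

[21] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, no. 4, pp. 1705–1732, 2009.
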